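# The Price of 2-Allocation and r-Allocation in Euclidean Hub Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a hub network can lose, relative to multiple allocation, when each node may use at most $r$ hubs. Let $\lambda\le1$ be the ratio of the transfer coefficient to the smaller of the collection and distribution coefficients. In general metrics the worst-case cost ratio is $1+2\lambda$ for every $r$, so additional allocations do not improve it. We show that in the Euclidean plane it is $1+\pi\lambda/(2r)+O(\lambda/r^3)$, uniformly in $\lambda$. If $r\ge2$ and $\lambda/r$ is below an absolute constant, which we do not compute, the ratio is exactly
$$1+\frac{4r\lambda}{\pi}\Big(1-\cos\frac{\pi}{2r}\Big).$$
For 2-allocation in the plane and every $\lambda\le 1$, it lies between $1+0.745\lambda$ and $1+1.04\lambda$. Allocations meeting the upper bounds can be computed from a multiple allocation solution by dynamic programming.

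**keywords:** Hub Location, p-Hub Median, r-Allocation, Worst-Case Analysis, Euclidean Distances

## 1 Introduction

Hub networks consolidate flow at a few facilities and carry it between them at a discount. In the $p$-hub median problem, a node is allocated either to one hub or to any number of hubs (Campbell [3]). Yaman [11] introduced the intermediate model with at most $r$ hubs per node. Mokhtar, Krishnamoorthy and Ernst [10] studied exactly two hubs per node (U2ApHMP), which lets the network survive the failure of an access link.

Both papers find that a few allocations recover most of the benefit of multiple allocation. On the CAB data, the 2-allocation designs of [10] are on average 4.7% cheaper than single allocation and only 1% more expensive than multiple allocation. This raises a question which, to our knowledge, has not been studied: *what does a second, or an $r$-th, allocation guarantee on every instance?*

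The approximation literature gives partial information. Iwasa et al. [6] obtain a factor 3 for single allocation with fixed hubs by using nearest hubs. Benedito and Pedrosa [2] and Jost [7] give constant factors when the hubs must also be located. In the plane, Ando and Matsui [1] approximate the single allocation optimum with fixed hubs within $1+2/\pi$, but this does not compare different allocation rules.

For our question, the nearest-hub argument gives $1+2\lambda$. In the plane, one can instead apply the construction of Yao [12] and keep the nearest hub in each of $r\ge2$ equal cones. This gives $1+2\lambda\sin(\pi/r)$, the best bound we know how to extract from earlier work. It offers no improvement at $r=2$, and its excess over 1 turns out to be four times too large as $r$ grows.

In this paper, we determine the sharp planar constant. The extremal instance is a node at the centre of a circle of hubs. The same configuration appears in work on the star Steiner ratio (Fekete and Meijer [5], Dumitrescu et al. [4]), which concerns a single centre and a different objective.

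The difficulty is that hubs lie at different distances from a node, so equally spaced directions need not be good ones. We choose hubs by systematic sampling (Madow [9]), with weights given by a standard fixed-point argument. The main step is to join the weighted hubs by a curve on which the expected relative detour is constant. A counting identity then expresses that constant as an integral along the curve, which can be bounded pointwise.

Section 2 states the main theorem, proves the lower bound and reduces the upper bound to one node. Section 3 proves the upper bounds and gives the algorithm. Section 4 evaluates the bounds for 2-allocation.

## 2 Problem Statement

We are given a finite set $N$ of points in the plane with Euclidean distances $d_{ij}$, demands $W_{ij}\ge0$, hub costs $F_k\ge0$, access link costs $G_{ik}\ge0$, and a number $p$ of hubs. The path $i-k-l-j$ has unit cost
$$C_{ijkl}=\chi d_{ik}+\alpha d_{kl}+\delta d_{lj},\qquad 0<\alpha\le\min\{\chi,\delta\}.$$
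Throughout, $\lambda=\alpha/\min\{\chi,\delta\}$ and $\beta=1/\lambda\ge1$.

An *$r$-allocation design* consists of a set $H\subseteq N$ of $p$ hubs and non-empty sets $S_i\subseteq H$ with $|S_i|\le r$. Its cost is
$$\sum_{k\in H}F_k+\sum_{i\in N}\sum_{k\in S_i}G_{ik}+\sum_{i,j\in N}W_{ij}\min_{k\in S_i,\,l\in S_j}C_{ijkl}.$$
Let $\mathrm{OPT}_r$ be the least such cost, and let $\mathrm{OPT}_\infty$ be the least cost without the limit on $|S_i|$. When $G=0$ and $p\ge r$, requiring $|S_i|=r$ does not change the optimum. In that case $\mathrm{OPT}_2$ is the optimal value of U2ApHMP.

The *price of $r$-allocation* is the supremum of $\mathrm{OPT}_r/\mathrm{OPT}_\infty$ over all planar instances with the given $\lambda$ and $\mathrm{OPT}_\infty>0$. We write it as $1+\lambda\kappa_r(\lambda)$, and put
$$c_r=\frac{4r}{\pi}\Big(1-\cos\frac{\pi}{2r}\Big)\ \ge\ \frac{\pi}{2r}-\frac{\pi^3}{96r^3}.$$

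**Theorem 2.1.**

*(a) For all $r\ge1$ and $0<\lambda\le1$,*
$$c_r\le\kappa_r(\lambda)\le\frac{\pi}{2r}+\frac{\pi^3\lambda^2}{r^3}.$$

*(b) There is an absolute constant $\eta>0$ such that $\kappa_r(\lambda)=c_r$ whenever $r\ge2$ and $\lambda/r\le\eta$.*

Thus the price is known exactly for all $\lambda$ once $r$ is large, and for all $r\ge2$ once $\lambda$ is small. In particular, for small $\lambda$ the price of 2-allocation is $1+\lambda(8-4\sqrt2)/\pi$.

### 2.1 The Lower Bound

Take $p$ equally spaced points on the unit circle, together with its centre $o$. All fixed costs are zero except $F_o$, which is prohibitively large. Send one unit from $o$ to each other point, reversing the demands if $\delta<\chi$. Then $\mathrm{OPT}_\infty=p\min\{\chi,\delta\}$.

If $o$ is allocated to $S$, the demand of a point $y$ costs at least $\min\{\chi,\delta\}+\alpha\min_{k\in S}d_{ky}$. Suppose that $S$ cuts the circle into arcs of lengths $\gamma_1,\dots,\gamma_r$, some possibly zero. The mean distance from a point of the circle to $S$ is
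$$\frac1{2\pi}\sum_{j=1}^r8\Big(1-\cos\frac{\gamma_j}4\Big)\ge c_r,$$
by convexity. The mean over the $p$ points differs from this by at most $\pi/p$. Letting $p\to\infty$ gives $\kappa_r(\lambda)\ge c_r$.

### 2.2 Reduction to One Node

Place a node at the origin and define
$$D(k,y)=\beta(|k|-|y|)+|k-y|.$$
This measures the detour incurred by reaching hub $y$ through hub $k$. It satisfies the triangle inequality.

**Lemma 2.2.** *Let $\kappa\ge0$. Suppose that every finite non-empty set $M\subset\mathbb R^2$ has a random non-empty subset $S$ with $|S|\le r$ and*
$$\mathbb E\min_{k\in S}D(k,y)\le\kappa|y|\qquad\forall y\in M.\tag{1}$$
*Then $\kappa_r(\lambda)\le\kappa$.*

*Proof.* Take an optimal multiple allocation design with allocation sets $M_i$. Draw $S_i\subseteq M_i$ as in (1), with the origin at $i$. Fixed costs do not increase.

For a path $i-k-l-j$ in use, choose $k'\in S_i$ minimising $D(k',k)$, and choose $l'\in S_j$ in the same way. Since $\alpha\le\lambda\chi$,
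$$\chi d_{ik'}+\alpha d_{k'k}\le\chi\big(d_{ik}+\lambda D(k',k)\big),$$
and the analogous inequality holds at $j$. The triangle inequality now gives
$$\mathbb E\,C_{ijk'l'}\le C_{ijkl}+\lambda\kappa(\chi d_{ik}+\delta d_{lj})\le(1+\lambda\kappa)C_{ijkl}.\qquad\square$$

The same argument applies in any metric space. There the nearest hub alone satisfies (1) with $\kappa=2$. Replacing the circle in Section 2.1 by the leaves of a unit star gives the ratio $1+2\lambda(1-r/p)$. Hence the price over all metrics is $1+2\lambda$ for every $r$.

## 3 Choosing the Allocated Hubs

Fix $M$. If it contains the origin, that point alone satisfies (1). If $k$ and $y$ lie on one ray with $|k|<|y|$, then $D(k,y)\le0$, so (1) for $k$ implies (1) for $y$. We may therefore assume that the hubs are non-zero and have distinct directions.

### 3.1 Systematic Sampling

We let polar angles range over $\mathbb R$, so that each hub has a copy every $2\pi$. For points $k,y$ whose angles differ by $\Delta\ge0$, define
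$$x=\log\frac{|k|}{|y|},\qquad w=2\sinh\frac x2,\qquad g(\Delta)=2\sin\frac{\min\{\Delta,\pi\}}2,$$
$$L=\sqrt{w^2+g(\Delta)^2},\qquad R(k,y)=\beta(e^x-1)+e^{x/2}L.$$
By the cosine rule, $|y|(\beta+R(k,y))$ equals $\beta|k|+|k-y|$ when $\Delta\le\pi$, and $\beta|k|+|k|+|y|$ when $\Delta\ge\pi$. It is therefore a 1-Lipschitz function of $y$, and $D(k,y)\le|y|R(k,y)$.

Give the hubs masses $z_k\ge0$ with total $r$. Lay their copies along the real line in angular order, as intervals of lengths $z_k$. Let $k(v)$ be the copy at position $v$ and $\vartheta(v)$ its angle, so that $\vartheta(v+r)=\vartheta(v)+2\pi$. For $v$ uniform in $[0,1)$, the *sample* $\{k(v+j):j\in\mathbb Z\}$ contains at most $r$ distinct hubs.

For a point $y$ at angle $\theta$, put $U(\theta)=\sup\{v:\vartheta(v)<\theta\}$. Its two angular neighbours in the sample are
$$k_s^-=k(U-s),\qquad k_s^+=k(U+1-s),$$
where $s$ is uniform in $(0,1)$. Define
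$$R_s(y)=\max\big\{0,\ \min\{R(k_s^-,y),R(k_s^+,y)\}\big\},\qquad \Phi_z(y)=\int_0^1R_s(y)\,ds.$$
The sample satisfies (1) with $\kappa=\max_{y\in M}\Phi_z(y)$.

**Lemma 3.1.** *There are masses $z$ such that every hub with positive mass attains $c:=\max_{y\in M}\Phi_z(y)$.*

*Proof.* The endpoints of the intervals vary continuously with $z$, so $\Phi_z(y)$ is continuous in $z$ for each $y\in M$. Map $z$ to the set of mass vectors supported on the maximisers of $\Phi_z$. This correspondence has a closed graph and non-empty convex values. It has a fixed point by Kakutani's theorem [8]. □

Fix these masses and discard the hubs of mass zero, which does not change $\Phi_z$. It remains to bound $c$, and we may assume $c\ge c_r$. Put $b=\beta+c$.

### 3.2 The Level Curve

**Lemma 3.2.** *There is a $2\pi$-periodic Lipschitz function $t$ such that the curve $\Gamma$ given by $|y(\theta)|=e^{t(\theta)}$ passes through all remaining hubs, and $\Phi_z=c$ on $\Gamma$.*

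*Proof.* Between two consecutive hub directions, $U$ is constant. There the function
$$f_s(y)=|y|(\beta+R_s(y))$$
is the maximum of $\beta|y|$ and a positive 1-Lipschitz function. Along each ray, $\int_0^1 f_s\,ds-b|y|$ therefore starts positive and decreases at rate at least $c$. It has a unique zero. Since the angular derivative is at most $|y|$ in absolute value, this zero is Lipschitz in $\theta$.

The formula for $\Phi_z$ on this sector extends continuously to either bounding hub, with value $c$. Indeed, a sample omitting that hub has the same neighbours on both sides of its direction, while a sample containing it contributes zero on both sides. Thus the pieces join at the hubs. □

From now on $y=y(\theta)$ lies on $\Gamma$. Primes denote derivatives in $\theta$ with the hubs held fixed, except that $g'$ and $m'$ (defined later) are ordinary derivatives. All these derivatives exist for almost every $\theta$. Lemma 3.2 gives
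$$\int_0^1R_s\,ds=c,\qquad\int_0^1R_s'\,ds=0.\tag{2}$$
Let $k_s^0=k_s^-$ for $s<1/2$ and $k_s^0=k_s^+$ for $s>1/2$. Define $A(k,y)=xL/2$, which is antisymmetric in $k$ and $y$, and put
$$J(\theta)=\int_0^1(\tfrac12-s)R_s'\,ds,\qquad K(\theta)=\int_0^1(\tfrac12-s)A'(k_s^0,y)\,ds.$$

**Lemma 3.3.** $\displaystyle\int_0^{2\pi}J\,d\theta=rc$ *and* $\displaystyle\int_0^{2\pi}K\,d\theta=0$.

*Proof.* For $\theta\in[\vartheta(v),\vartheta(v+1)]$, let $\varphi_v(\theta)$ be the positive part of the smaller of $R(k(v),y)$ and $R(k(v+1),y)$. This function is Lipschitz and vanishes at both ends. By Lemma 3.1 and periodicity,
$$rc=\int_0^r\Phi_z(k(u))\,du=\int_0^r\!\int_v^{v+1}\varphi_v(\vartheta(u))\,du\,dv.$$
Write $\varphi_v(\vartheta(u))$ as the integral of $\varphi_v'$ from $\vartheta(v)$. The set of $u\in(v,v+1)$ with $\vartheta(u)>\theta$ has measure $v+1-U(\theta)$. Since $\int\varphi_v'=0$, the inner integral equals
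$$\int\big(\tfrac12-(U(\theta)-v)\big)\varphi_v'(\theta)\,d\theta.$$
Substituting $s=U(\theta)-v$ proves the first identity.

For the second, antisymmetry and periodicity give
$$\int_0^r\!\int_{v-1/2}^{v+1/2}A(k(v),k(u))\,du\,dv=0.$$
Again write $A$ as the integral of $A'$ from $\vartheta(v)$, where it vanishes. The part $u>v$ gives $A'$ the weight $(v+\frac12-U)_+$, and the part $u<v$ gives it the weight $-(U-v+\frac12)_+$. Substitute $v=U-s$ in the first part and $v=U+1-s$ in the second. The result is $\int K\,d\theta$. □

### 3.3 An Upper Bound for All Discount Factors

Put $\tau=t'$, $\nu=\sqrt{1+\tau^2}$ and $\sigma=|\tau|/\nu$. The curve $\Gamma$ has speed $|y|\nu$.

**Lemma 3.4.** *Almost everywhere, $\sigma\le1/b$ and*
$$4J\le\frac{1-b^2\sigma^2+2c\sigma}{\sqrt{1-\sigma^2}}\le1+2c\sigma-\big(\beta^2+c^2-\tfrac12\big)\sigma^2.\tag{3}$$

*Proof.* Let $\xi_s=f_s'/|y|$. Then
$$R_s'=\xi_s-(\beta+R_s)\tau,\qquad|\xi_s|\le\max\{\nu,\beta|\tau|\}.$$
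By (2), $\int_0^1\xi_s\,ds=b\tau$. Since $b>\beta$, this forces $b|\tau|\le\nu$. Hence $\sigma\le1/b$ and $|\xi_s|\le\nu$.

With $a=\frac12+b\tau/(2\nu)\in[0,1]$, we obtain
$$\int_0^1(\tfrac12-s)\xi_s\,ds\le\nu\int_0^1|a-s|\,ds-(a-\tfrac12)b\tau=\frac14\Big(\nu-\frac{b^2\tau^2}\nu\Big).$$
Since $R_s\ge0$, the remaining part of $J$ satisfies $-\tau\int_0^1(\frac12-s)R_s\,ds\le c|\tau|/2$. This proves the first inequality in (3).

As $b^2\ge\beta^2+c^2+2c$, the numerator in (3) is at most
$$(1-\sigma^2)-(\beta^2+c^2-1)\sigma^2+2c\sigma(1-\sigma).$$
The second inequality follows from $1-\sigma\le\sqrt{1-\sigma^2}\le1-\sigma^2/2$. □

*Proof of Theorem 2.1(a).* Maximising the right side of (3) over $\sigma$ gives
$$4J\le1+\frac{c^2}{c^2+\beta^2-\frac12}\le\min\{2,\ 1+2\lambda^2c^2\}.$$
By Lemma 3.3, the first bound yields $c\le\pi/r$. The second then yields $c\le\frac{\pi}{2r}(1+2\lambda^2\pi^2/r^2)$. Apply Lemma 2.2 and Section 2.1. □

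### 3.4 The Exact Constant

Lemma 3.4 ignores the fact that chords are shorter than arcs. To obtain $c_r$, we must recover this saving and show that radial variation of $\Gamma$ cannot offset it.

Let $r\ge2$, $h=2\pi/r\le\pi$ and $\varepsilon=h/\beta=2\pi\lambda/r$. We assume that $\varepsilon$ is below a sufficiently small absolute constant. All constants implied by $O(\cdot)$ and $\lesssim$ are absolute. We have $h/5\le c_r\le c\le h/2$, so Lemma 3.4 gives
$$\beta|\tau|\le\nu\le\frac b{\sqrt{b^2-1}}\lesssim h^{-1/2}.\tag{4}$$
Let $\Delta_s^\pm$ be the angular distances from $y$ to $k_s^\pm$, and put $Q=\int_0^{2\pi}\beta^2\sigma^2\,d\theta$.

**Lemma 3.5.** *For the pairs $(k_s^\pm,y)$ we have $\Delta_s^\pm\lesssim h$ and $|x|\lesssim\varepsilon$. Moreover, there is a function $T(\theta)\ge0$ such that $|x|\le hT$ for these pairs, and $\beta^2\int_0^{2\pi}T^2\,d\theta\lesssim Q$.*

*Proof.* Inequality (3) implies $4J\le1+4\lambda^2c^2-\beta^2\sigma^2/4$. Since $\int J\ge rc_r\ge\pi/2-O(h^2)$, it follows that $Q\lesssim h^2$.

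Write $|\tau|=\tau_1+\tau_2$, where $\tau_1$ is supported on $\{|\tau|\le1\}$ and $\tau_2$ on its complement. On the first set $|\tau|\le\sqrt2\sigma$. On the second, $\beta^2\sigma^2\ge1/2$ and (4) applies. Integrating over one period,
$$\beta^2\!\int\tau_1^2\lesssim Q,\qquad\beta\!\int\tau_2\lesssim h^{-1/2}Q\lesssim h^{3/2}.\tag{5}$$
Thus $\beta\int|\tau|\lesssim h$, and $\beta|x|\lesssim h$ for any two points of $\Gamma$.

Consequently $R(k,y)\ge\beta x+e^{x/2}g(\Delta)\ge g(\Delta)/2-O(h)$. By (2), $R_s\le2c$ for at least half of the values of $s$. If $h$ is small, the sample therefore has a hub within angle $O(h)$ of $y$ with probability at least $1/2$. The probability of meeting an arc is at most its mass. Hence, for a suitable absolute $C$, every arc of length $Ch$ has mass greater than 1, which gives $\Delta_s^\pm\le Ch$. If $h$ is not small, this bound follows from $\Delta_s^\pm\le2\pi$ after enlarging $C$.

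Set $T(\theta)=h^{-1}\int_{\theta-Ch}^{\theta+Ch}|\tau|$, so that $|x|\le hT$. Split $T=T_1+T_2$ according to $\tau_1$ and $\tau_2$. Cauchy–Schwarz gives $\int T_1^2\lesssim\int\tau_1^2$. By (5), $\sup T_2\lesssim h^{1/2}/\beta$ and $\int T_2\lesssim h^{-1/2}Q/\beta$. Hence both $\int T_1^2$ and $\int T_2^2$ are $O(Q/\beta^2)$. □

We decompose $R=\beta x+L+A+B$, where
$$B=\beta(e^x-1-x)+(e^{x/2}-1-x/2)L.$$
For $k=k_s^\pm$ we have $x'=-\tau$, $L\lesssim h$ and $|L'|\lesssim1+|\tau|$. Differentiating and using Lemma 3.5 gives
$$|A'|\lesssim h|\tau|+|x|\le h(|\tau|+T),\qquad|B'|\lesssim\beta|x||\tau|+x^2\lesssim E,\tag{6}$$
where $E=\varepsilon\beta^2(T^2+\tau^2)$.

Next we introduce a penalty that accounts for the concavity of $g$. For $\Delta,q\ge0$ and $a\in[0,1]$, define
$$\omega(\Delta)=\frac12\int_\Delta^\infty\Big(\frac12-\frac uh\Big)_+\sin\frac u2\,du,\qquad m(q)=\max_{\Delta\ge0}\{qg'(\Delta)-\omega(\Delta)\},$$
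$$\Psi(a)=\int_0^1m(|a-s|)\,ds.$$
Differentiation in $\Delta$ shows that the maximum is attained at $\Delta=h(\frac12-q)_+$. Hence $m(0)=0$ and $\gamma\le m'\le1$, where $\gamma=\cos(h/4)\ge1/\sqrt2$. Since $\Psi'(\frac12)=0$ and $\Psi''\le2$,
$$m(q)\ge\gamma q,\qquad\Psi(\tfrac12)\ge\gamma/4,\qquad\Psi(a)\le\Psi(\tfrac12)+(a-\tfrac12)^2.\tag{7}$$
Substituting the maximiser and integrating by parts,
$$2\pi\Psi(\tfrac12)+2r\int_0^\infty\omega=2r\int_0^{h/2}\Big(\frac12-\frac\Delta h\Big)g'(\Delta)\,d\Delta=\frac{2r}h\int_0^{h/2}g=rc_r.\tag{8}$$
Let $V(\theta)=\int_0^1\big(\omega(\Delta_s^-)+\omega(\Delta_s^+)\big)ds\ge0$. Each of the $r$ sample positions in a period contributes at most $\int\omega$ on either side, so
$$\int_0^{2\pi}V\,d\theta\le2r\int_0^\infty\omega.\tag{9}$$

**Lemma 3.6.** *For almost every $\theta$,*
$$J-K-V\le\Psi(\tfrac12)-\frac{\beta^2\sigma^2}{200}+O(\varepsilon\beta^2T^2).$$

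*Proof.* **Case 1: $\beta|\tau|>0.6$.** Here
$$(\beta^2-\tfrac12)\sigma^2\ge\frac{0.36(\beta^2-\frac12)}{\beta^2+0.36}.$$
If $\beta\ge3$, the right side exceeds $0.326$, while $1-\gamma<0.293$. If $\beta<3$, it exceeds $0.13$, while $1-\gamma=O(\varepsilon^2)$. Also $c\sigma\le c/\beta\lesssim\varepsilon$. In both cases (3) gives $4J\le\gamma-0.03$.

By (4) and (6), $|K|\lesssim\sqrt h/\beta+\varepsilon\lesssim\sqrt\varepsilon$. The claim follows from (7), $V\ge0$ and $\beta\sigma\le1$.

**Case 2: $\beta|\tau|\le0.6$.** Put $a=\frac12+\beta\tau/2$. By (2), $J=\int_0^1(a-s)R_s'\,ds$. Write
$$R_s'=-\beta\tau+\ell_s+A_s'+B_s'.$$
If $R_s>0$, we let $k_s$ be a neighbour attaining the minimum and take $\ell_s,A_s',B_s'$ to be $L',A',B'$ for $k_s$. If $R_s=0$, then $R_s'=0$, and we take $\ell_s=\beta\tau$ and $A_s'=B_s'=0$. The term $-\beta\tau$ contributes $-\beta^2\tau^2/2$ to $J$, and $B_s'$ contributes $O(E)$.

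Call $s$ *regular* if $R_s>0$ and either $s<a$ and $k_s=k_s^-$, or $s>a$ and $k_s=k_s^+$. When $R_s>0$, let $\Delta$ be the angular distance to $k_s$. The derivative of $L$ along $\Gamma$ in the direction of increasing $\Delta$ is
$$\dot L=\frac{gg'\pm ww'}L,\qquad g'\ge0,\qquad|w'|=|\tau|\cosh\frac x2.$$

Suppose first that $s$ is regular, so that $(a-s)\ell_s=|a-s|\dot L$. If $\Delta\le\pi/2$, then $g'\ge1/\sqrt2$ and
$$\dot L\le\sqrt{g'^2+w'^2}\le g'+0.71\tau^2.$$
If $\Delta>\pi/2$, then $L\ge\sqrt2$ and $\dot L\le g'+O(|x||\tau|)\le g'+O(E)$. In either case, the definition of $m$ gives
$$(a-s)\ell_s-\omega(\Delta)\le m(|a-s|)+0.71|a-s|\tau^2+O(E).\tag{10}$$

Suppose next that $s$ is not regular. Then either $|\ell_s|=\beta|\tau|\le0.6$, or $(a-s)\ell_s=-|a-s|\dot L\le|a-s||w'|$. By (7),
$$(a-s)\ell_s\le0.61|a-s|\le m(|a-s|)-0.09|a-s|.\tag{11}$$

It remains to bound
$$Z_s=(a-s)A_s'-(\tfrac12-s)A'(k_s^0,y).$$
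For regular $s$, either $k_s=k_s^0$ or $s$ lies between $a$ and $\frac12$. Both possibilities give $|Z_s|\lesssim|a-\frac12|\,h(|\tau|+T)\lesssim E$. For other $s$, write
$$Z_s=(a-s)\big(A_s'-A'(k_s^0,y)\big)+(a-\tfrac12)A'(k_s^0,y).$$
The second term is $O(E)$. The first is $O(\varepsilon)|a-s|$, by (6) and $|\tau|\le0.6/\beta$, and is absorbed by the last term of (11).

Now integrate over $s$. Using (7) and $\int_0^1|a-s|\,ds=(1+\beta^2\tau^2)/4\le0.34$, we obtain
$$J-K-V\le-\frac{\beta^2\tau^2}2+\Psi(\tfrac12)+\frac{\beta^2\tau^2}4+0.71\cdot0.34\,\tau^2+O(E).$$
The right side is at most $\Psi(\frac12)-0.008\beta^2\tau^2+O(E)$. Since $\varepsilon$ is small and $\sigma\le|\tau|$, the claim follows. □

*Proof of Theorem 2.1(b).* Integrate Lemma 3.6 over a period. Lemmas 3.3 and 3.5, together with (8) and (9), give
$$rc\le rc_r-\frac Q{200}+O(\varepsilon Q).$$
For $\varepsilon$ below an absolute constant, this implies $c\le c_r$. Apply Lemma 2.2 and Section 2.1. □

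### 3.5 Computing the Allocations

The fixed point of Lemma 3.1 is needed only in the analysis.

**Algorithm 1: Converting a multiple allocation design.** For each node $i$, with the origin at $i$:

1. If $i\in M_i$, set $S_i=\{i\}$ and go to the next node.
2. Give each $y\in M_i$ the weight $\mu(y)$, equal to $\chi$ times the flow collected from $i$ at $y$, plus $\delta$ times the flow distributed to $i$ from $y$.
3. Keep only the nearest hub on each ray, and move the other weights on that ray to it.
4. Choose $S_i$ with $1\le|S_i|\le r$ to minimise $\sum_y\mu(y)e(y)$. Here $e(y)=0$ for $y\in S_i$. Otherwise $e(y)$ is the positive part of the smaller value of $D(k,y)$ over the two angular neighbours $k$ of $y$ in $S_i$.

The objective in Step 4 is a sum over cyclically consecutive pairs of selected hubs. After fixing one selected hub, it is minimised by a shortest path with at most $r$ arcs. This takes $O(rp^3)$ arithmetic operations per node in total.

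The sample of Section 3.1 is a feasible choice, so the minimum is at most $c\sum_y\mu(y)|y|$. The rerouting in Lemma 2.2 now proves the following.

**Corollary 3.7.** *Let $\kappa$ be an upper bound from Theorem 2.1 that applies to $(r,\lambda)$. In the plane, Algorithm 1 turns any multiple allocation design into an $r$-allocation design with the same hubs and at most $1+\lambda\kappa$ times the cost.*

For fixed hubs and $G=0$, an optimal multiple allocation is found by choosing a cheapest path for each demand. Algorithm 1 is then a $(1+\lambda\kappa)$-approximation for the planar $r$-allocation problem.

## 4 Numerical Bounds for 2-Allocation

For $r=2$, the first inequality in (3) gives better numbers than Theorem 2.1(a). Suppose $c\ge\pi/4$. Then $\sigma\le1/b<0.57$, and so $\sqrt{1-\sigma^2}\ge1-0.55\sigma^2$. By Lemma 3.3, $4J\ge4c/\pi$ on a set of positive measure. Substituting in (3) and maximising over $\sigma$ yields
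$$\Big(\frac{4c}\pi-1\Big)\Big((\beta+c)^2-\frac{2.2c}\pi\Big)-c^2\le0.\tag{12}$$
For $c\ge\pi/4$, the left side increases with $c$ and does not decrease with $\beta$. Any such $c$ that violates (12) is therefore an upper bound on $\kappa_2(\lambda)$, and is also valid in Corollary 3.7.

Table 1 lists these bounds, each checked by substitution. They include the discount factors used on the CAB data in [10], where $\lambda=\alpha$. The last column shows that $\kappa_2(\lambda)\le1.04$ for all $\lambda\le1$.

| $\lambda$ | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|
| Upper bound on $\kappa_2(\lambda)$ | 0.81 | 0.84 | 0.90 | 0.96 | 1.04 |
| Price of 2-allocation, lower bound | 1.149 | 1.298 | 1.447 | 1.596 | 1.745 |
| Price of 2-allocation, upper bound | 1.162 | 1.336 | 1.540 | 1.768 | 2.040 |
| Price of single allocation, lower bound | 1.254 | 1.509 | 1.763 | 2.018 | 2.273 |
| Nearest-hub or two-cone bound | 1.400 | 1.800 | 2.200 | 2.600 | 3.000 |

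Table 1: Worst-case cost ratios to multiple allocation in the Euclidean plane

Since $c_1=4/\pi>1.04$, a second allocation strictly improves the planar worst case for every $\lambda$.

## 5 Conclusions

In general metrics, no fixed number of allocations improves on the guarantee of the nearest hub. In the plane, the worst-case relative loss is $\pi\lambda/(2r)+O(\lambda/r^3)$. When $r\ge2$ and $\lambda/r$ is small, a circle of hubs determines it exactly. These losses are much larger than those observed in [10], so distances alone do not explain how well 2-allocation performs on the benchmark data.

We have not computed $\eta$, and we do not claim that Theorem 2.1(b) covers the columns of Table 1. We conjecture that $\kappa_r(\lambda)=c_r$ for all $r\ge2$ and $\lambda\le1$. By Theorem 2.1(b), only finitely many values of $r$ remain, with $\lambda$ bounded away from zero.

## References

[1] R. Ando and T. Matsui. Algorithm for single allocation problem on hub-and-spoke networks in 2-dimensional plane. In *Proc. ISAAC*, 2011.

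[2] M.P.L. Benedito and L.L.C. Pedrosa. Approximation algorithms for median hub location problems. *J. Comb. Optim.*, 38(2):375–401, 2019.

[3] J.F. Campbell. Hub location and the p-hub median problem. *Oper. Res.*, 44(6):923–935, 1996.

[4] A. Dumitrescu, C.D. Tóth, and G. Xu. On stars and Steiner stars. II. arXiv:0806.4858, 2008.

[5] S. Fekete and H. Meijer. On minimum stars and maximum matchings. *Discrete Comput. Geom.*, 23:389–407, 2000.

[6] M. Iwasa, H. Saito, and T. Matsui. Approximation algorithms for the single allocation problem in hub-and-spoke networks and related metric labeling problems. *Discrete Appl. Math.*, 157(9):2078–2088, 2009.

[7] N. Jost. An approximation algorithm for multi allocation hub location problems. arXiv:2307.07433, 2023.

[8] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8(3):457–459, 1941.

[9] W.G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20(3):333–354, 1949.

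[10] H. Mokhtar, M. Krishnamoorthy, and A.T. Ernst. The 2-allocation p-hub median problem and a modified Benders decomposition method for solving hub location problems. *Comput. Oper. Res.*, 2018. doi: 10.1016/j.cor.2018.09.006.

[11] H. Yaman. Allocation strategies in hub networks. *Eur. J. Oper. Res.*, 211(3):442–451, 2011.

[12] A.C. Yao. On constructing minimum spanning trees in k-dimensional spaces and related problems. *SIAM J. Comput.*, 11(4):721–736, 1982.
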